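# Local SGD for Over-parameterized Classifiers with Adversarial Participation

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study constant-stepsize Local SGD with the cross-entropy loss when an adversary decides which agents take part in each round and which samples they use. Suppose that each sample $\xi$ is used $r^{\alpha_\xi+o(1)}$ times in the first $r$ rounds, with $\alpha_\xi>0$. We prove that, whatever the order of participation, the loss of $\xi$ is at most $r^{-\alpha_\xi+o(1)}$, and the rescaled iterates approach the KKT points of the max-margin problem that requires margin $\alpha_\xi$ on $\xi$. For linear classifiers on separable data, this holds for every initialization and stepsize, and the counting condition is necessary. For deep ReLU networks without normalization layers, it holds from a sufficiently large initialization satisfying a separability condition, with a stepsize matched to its scale. It also holds on every run whose norm diverges while its normalized margin stays above a positive constant. The large-initialization result extends to communication graphs with adversarial link failures. In contrast, short absences are not sufficient: for every $\kappa\in(0,1)$, absences of $O(r^\kappa)$ rounds can make the loss of separable logistic regression unbounded. The guarantees are asymptotic and need no similarity between the agents' data.

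## I. Introduction

In federated learning, a server trains a model on data that stay with a set of agents. Its basic algorithm is Local SGD, in which the available agents take several gradient steps and the server aggregates their updates. The server has little control over who is available. Devices disconnect for long periods, failures are correlated, and an attacker may block selected links.

Qin, Yevale and Etesami [1] analyzed Local SGD for over-parameterized models when the participants are sampled uniformly and independently. For smooth losses under a strong growth condition, they proved an $O(1/R)$ bound on the smallest expected squared gradient norm in $R$ rounds. They left open non-uniform participation and dependent link failures, and pointed to correlations as the obstacle to partial participation on general graphs.

For over-parameterized models, this question has two parts. Does training still succeed under irregular participation? If so, which of the many models that fit the data does it select? We answer both for classifiers trained with the cross-entropy loss. The deciding quantity is the growth exponent of the number of times each sample has been used.

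### A. Related Works

With unequal participation rates, federated averaging generally optimizes a reweighted objective [2]. Remedies include estimating the rates [2], storing stale updates [3], and scaling each update by the time since its agent last took part [4]. These works bound optimization error for smooth objectives. They do not identify the model selected among those that fit the data.

On separable data, gradient descent for logistic regression converges in direction to the max-margin classifier [5]. This extends to SGD [6], to Local GD with full participation [7], and to tasks visited in cyclic or uniformly random order [8]. Loss bounds for Local GD appear in [9]. Fixed importance weights do not change the limiting direction [10], whereas rescaling the logits produces unequal margins [11].

For homogeneous networks, Lyu and Li [12] proved convergence to KKT directions for gradient flow and for smooth gradient descent. Cai et al. [13] treated non-homogeneous networks through their leading homogeneous part. The work closest to ours is by Schechtman and Schreuder [14], who analyze constant-stepsize SGD on nonsmooth homogeneous networks. They use independent uniform batches, and they assume that the normalized margin stays above a positive constant.

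We follow [14] in using a differential inclusion for the margin, and our final Lyapunov argument follows [15]. The new difficulty is that the updates need not resemble a full gradient on any time window. While an agent is absent, nothing protects its margins.

### B. Contributions and Organization

1. **Convergence and selected model (Theorem 1).** If the usage counts have positive growth exponents, Local SGD approaches the KKT points of a margin problem weighted by those exponents. This holds for separable linear models, and for ReLU networks under either a large-initialization condition or a late-phase condition. Constant-factor participation bias therefore leaves the limiting problem unchanged. In the large-initialization case, we prove the stability that [14] assumes.
2. **Removing the bias (Corollary 1).** From a large separating initialization, with a full local pass at each participation, the weights of [4] give equal margin requirements and loss $r^{-1+o(1)}$ whenever absences last $O(r^\kappa)$ rounds with $\kappa<1$.
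3. **General graphs (Theorem 2).** The large-initialization result holds under dependent agent and link failures, provided the links are jointly connected over windows $[r,r^{1+o(1)}]$.
4. **Necessity (Proposition 2 and Theorem 3).** The counting condition cannot be dropped or replaced by any polynomial bound on absences.

Section II formulates the problem. Section III treats the server setting and Section IV treats general graphs. Section V gives the negative results, and Section VI concludes.

## II. Problem Formulation

Agent $i\in[n]$ holds a finite nonempty set $\Omega_i$ of labeled samples. We regard these sets as disjoint. The agents minimize, over $x\in\mathbb R^d$,

$$f(x)=\frac1n\sum_{i=1}^n\frac1{|\Omega_i|}\sum_{\xi\in\Omega_i}f(x,\xi),\qquad f(x,\xi)=\log\Big(1+\sum_{j\in J_\xi}e^{-q_j(x)}\Big).\tag{1}$$

The set $J_\xi$ has one index for each wrong class of $\xi$. The margin $q_j$ is the correct logit minus that wrong logit.

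A *network* is a finite circuit that computes the $q_j$ from the coordinates of $x$ and real constants, using sums, products and maxima. This covers ReLU and leaky ReLU layers, convolutions, pooling, biases and skip connections. It excludes normalization layers.

Give parameters degree one and constants degree zero. Degrees add at a product, and a sum or maximum takes the larger degree of its inputs. Let $p\ge1$ be the largest degree of a $q_j$. For the usual architectures, $p$ is the depth.

Introduce a scalar $s$. At each sum or maximum, multiply the input of lower degree by the power of $s$ that equalizes the degrees, and raise each output to degree $p$ in the same way. This defines functions $Q_j(x,s)$ with $Q_j(x,1)=q_j(x)$. The *leading part* is $h_j=Q_j(\cdot,0)$. It equals $q_j$ for a layered network without biases or skip connections.

Let $D_j(x,s)$ be the convex hull of the $x$-derivatives of $Q_j$ that backpropagation can return, allowing any convex combination of the two branches at a tie. We use three standard facts about these conservative fields [16].

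- **(F1)** $Q_j$ is locally Lipschitz and semialgebraic. The map $D_j$ is locally bounded, with nonempty convex values and a closed semialgebraic graph.
- **(F2)** For $c>0$, $Q_j(cx,cs)=c^pQ_j(x,s)$ and $D_j(cx,cs)=c^{p-1}D_j(x,s)$.
- **(F3)** Along any absolutely continuous curve $u$, for almost every $\tau$, we have $\frac{d}{d\tau}h_j(u)=\langle g,\dot u\rangle$ for all $g\in D_j(u,0)$.

They follow by induction over the circuit. At a maximum, (F3) uses that two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree.

Backpropagation on (1) returns $\nabla f(x,\xi)=-\sum_{j\in J_\xi}\pi_j(x)g_j$, with $g_j\in D_j(x,1)$ and $\pi_j=e^{-q_j}/(1+\sum_{l\in J_\xi}e^{-q_l})$. For every $j\in J_\xi$,

$$\pi_j\le e^{-q_j},\qquad \tfrac12\min\{1,e^{-q_j}\}\le\sum_{l\in J_\xi}\pi_l\le1.\tag{2}$$

We express over-parameterization as a condition on the direction $u_0$ of the initial point.

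**Assumption 1.** We have $h_j(u_0)\ge0$ for all $j$. Moreover, some vector $v$ satisfies $\langle g,v\rangle>0$ for all $j$ and all $g\in D_j(u_0,0)$.

This holds for a warm start with all $h_j(u_0)>0$, by Lemma 1(i) below with $v=u_0$. It also holds for an untrained network with a zero output layer, provided the leading parts of its last hidden features are linearly separable. In that case each $D_j(u_0,0)$ is a single vector supported on the output layer, and $v$ is any separating output layer.

## III. Convergence of Local SGD

Algorithm 1 is Local SGD with general aggregation weights. The choice $\nu_r^i=\eta_g/|S_r|$, with server stepsize $\eta_g$, gives the update in [1].

**Algorithm 1: Local SGD with Adversarial Participation**

> Input: $x_1$, stepsize $\eta>0$, number of local steps $K$. For $r=1,2,\dots$:
>
> 1. A set $S_r\subseteq[n]$ participates.
> 2. Each $i\in S_r$ sets $x^i_{r,0}=x_r$. For $k=0,\dots,K-1$, it takes a nonempty batch $B^i_{r,k}\subseteq\Omega_i$ and sets $x^i_{r,k+1}=x^i_{r,k}-\frac{\eta}{|B^i_{r,k}|}\sum_{\xi\in B^i_{r,k}}\nabla f(x^i_{r,k},\xi)$.
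> 3. With $\Delta_r^i=x^i_{r,K}-x^i_{r,0}$, the server sets $x_{r+1}=x_r+\sum_{i\in S_r}\nu_r^i\Delta_r^i$.

The participants, batches and weights form the *schedule*. Our results hold path by path, so the schedule may depend on the iterates. For $\xi\in\Omega_i$ and real $r\ge0$, define the weighted usage count

$$N_\xi(r)=\sum_{t\le r:\ i\in S_t}\nu_t^i\,\big|\{k:\xi\in B^i_{t,k}\}\big|.$$

With the weights of [1], this is the number of uses of $\xi$ up to constant factors.

**Assumption 2 (Participation exponents).** There are $\alpha_\xi>0$ and a nondecreasing function $\omega(t)=o(t)$ such that

$$\big|\log(1+N_\xi(r))-\alpha_\xi\log r\big|\le\omega(\log r)\qquad\text{for all }\xi\text{ and }r\ge1.\tag{3}$$

The weights satisfy $0\le\nu_r^i\le\bar\nu\,r^{\theta\underline\alpha}$ for some $\bar\nu$ and $\theta\in[0,1)$, where $\underline\alpha=\min_\xi\alpha_\xi$.

Condition (3) says that $N_\xi(r)=r^{\alpha_\xi+o(1)}$. Bounded weights correspond to $\theta=0$, and we need $\theta>0$ only for Corollary 1.

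For example, take the weights of [1] and let the agents cycle through their data.

- Any participation process with positive long-run frequencies has all exponents equal to one, regardless of correlations.
- An agent selected independently with probability $r^{-\beta}$, $0\le\beta<1$, has exponent $1-\beta$ almost surely.
- Two agents that alternate in blocks ending at rounds $1!,2!,3!,\dots$ both have exponent one, although each is repeatedly absent for almost the whole history.

### A. Convergence Rate Analysis

Write $\alpha_j=\alpha_\xi$ for $j\in J_\xi$, and consider

$$\min_w\ \tfrac12\|w\|^2\quad\text{subject to}\quad h_j(w)\ge\alpha_j\ \text{ for all }j.\tag{4}$$

Let $\mathcal Z$ be its set of KKT points. These are the feasible $w$ that are nonnegative combinations of vectors in the sets $D_j(w,0)$ with $h_j(w)=\alpha_j$. As in [14], derivatives are those of backpropagation.

**Theorem 1.** *Let Assumption 2 hold for Algorithm 1, together with one of the following conditions.*

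*(a) **Large initialization.** $x_1=\lambda u_0$, where $u_0$ satisfies Assumption 1, $\lambda\ge\lambda_0$, and $\lambda^{-2p}\le\eta\le\lambda^{1-p}$. If $\theta>0$, all $h_j(u_0)$ are positive. Here $\lambda_0$ depends only on the network, the data, $u_0$, $K$, and $(\alpha,\omega,\bar\nu,\theta)$.*

*(b) **Late phase.** $\theta=0$, $x_1$ and $\eta$ are arbitrary, $\|x_r\|\to\infty$, and $\liminf_r\min_jq_j(x_r)/\|x_r\|^p>0$.*

*(c) **Linear classifier.** $\theta=0$, $x_1$ and $\eta$ are arbitrary, and the network is linear, $q_j(x)=\langle z_j,x\rangle$, with $\min_j\langle z_j,v\rangle>0$ for some $v$.*

*Then $w_r=x_r/(\log r)^{1/p}$ is bounded, and all its limit points lie in $\mathcal Z$. Moreover,*

$$\min_j\frac{q_j(x_r)}{\alpha_j}=(1+o(1))\log r,\qquad f(x_r,\xi)\le r^{-\alpha_\xi+o(1)}.\tag{5}$$

*In case (c), $w_r$ converges to the unique solution of (4).*

The proof rests on two complementary facts. While $\log r$ changes by a small fraction, no order of updates can move the rescaled model far (Lemma 3). During any such period, the model must at some round nearly satisfy all margin requirements at once (Lemma 4).

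Put $H_j=Q_j/\alpha_j$ and $G_j=D_j/\alpha_j$. Define

$$m(u)=\min_jH_j(u,0),\qquad G(u)=\operatorname{conv}\bigcup_{j:\,H_j(u,0)=m(u)}G_j(u,0),$$

and let $V(u)=\|u\|/m(u)^{1/p}$ when $m(u)>0$. Then $\mathcal Z=\{w:m(w)=1,\ w\in\mathbb R_+G(w)\}$.

The graph of $G$ is closed and semialgebraic. The chain rule (F3) also holds for $(m,G)$, since along a curve $H_j-m\ge0$ has derivative zero almost everywhere on its zero set. A *flow* is a Lipschitz curve with $m(u(0))=1$ and $\dot u\in G(u)$ almost everywhere.

**Lemma 1.**

*(i) If $g\in G_j(u,0)$, then $\langle g,u\rangle=pH_j(u,0)$.*

*(ii) For fixed $u$, as $y\to u$ and uniformly in $g\in G_j(y,0)$,*
$$\langle g,u-y\rangle=H_j(u,0)-H_j(y,0)+o(\|u-y\|).$$

*(iii) The norm takes finitely many values on $\mathcal Z$.*

*(iv) Along a flow, $m$ is strictly increasing, $\frac d{d\tau}\|u\|^2\ge2$, and $V$ is nonincreasing. If $V$ is constant on $[0,\tau_1]$ with $\tau_1>0$, then $u$ stays on one ray there and $u(0)\in\mathcal Z$.*

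*Proof:* For (i), apply (F3) along the ray through $u$ and use (F2).

Part (ii) is the semismoothness of semialgebraic conservative fields [17], and we recall the argument. If it fails, the pairs $(y,g)$ with error greater than some fixed $\epsilon\|y-u\|$ accumulate at a point $(u,g_0)$. By the curve selection lemma [18], an analytic curve of such pairs tends to $(u,g_0)$ as $\tau\downarrow0$. Write $y(\tau)-u=\tau^ke+o(\tau^k)$ with $e\ne0$. By (F3), both $H_j(y(\tau),0)-H_j(u,0)$ and $\langle g(\tau),y(\tau)-u\rangle$ equal $\langle g_0,e\rangle\tau^k+o(\tau^k)$, a contradiction.

For (iii), the semialgebraic set $\mathcal Z$ has finitely many components, each connected by semialgebraic paths [18]. Such paths are absolutely continuous. Along one of them, $m=1$ and a positive multiple of $w$ lies in $G(w)$. The chain rule gives $\langle w,\dot w\rangle=0$.

For (iv), the chain rule and (i) give $\dot m=\|\dot u\|^2$ and $\langle\dot u,u\rangle=pm\ge1$. Hence

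$$\frac d{d\tau}\log V=\frac{pm}{\|u\|^2}-\frac{\|\dot u\|^2}{pm}\le0$$

by the Cauchy–Schwarz inequality. Equality requires $\dot u=pm\,u/\|u\|^2$. If this holds almost everywhere on $[0,\tau_1]$, the curve is radial, and closedness of the graph of $G$ gives $u(0)\in\mathcal Z$. ∎

**Rescaling.** We consider sequences of runs, each viewed at a scale $\Lambda$, with $\Lambda\to\infty$. The runs share the network, the data, $K$ and $(\alpha,\omega,\bar\nu,\theta)$. Their schedules, initial points and stepsizes may differ. We always require the scale to be *admissible*, meaning $\Lambda^{-3p}\le\eta\le\Lambda$. Limits and $o(1)$ refer to this sequence. The *level* of round $r$ is

$$b_r=\Lambda^{-p}\log r.$$

Consecutive levels differ by $o(1)$.

To cover Section IV as well, we allow $n'\le n$ *copies* $x_r^i$ of the model, with mean $\bar x_r$. In each round, the weighted local updates are added to the copies from which they started. The copies are then mixed by a doubly stochastic matrix. We assume:

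- **(M)** The product of the mixing matrices over any fixed level interval of positive length tends to $\mathbf 1\mathbf 1^T/n'$.

Algorithm 1 has a single copy, so (M) is trivial for it.

Set $y_r^i=x_r^i/\Lambda$ and $\bar y_r=\bar x_r/\Lambda$. An update is a sum of *terms* $ag$, one for each local step, each sample $\xi$ in its batch $B$, and each $j\in J_\xi$. If that step is taken at $\Lambda y'$, then $a=\nu\eta\pi_j(\Lambda y')/|B|$, where $\nu$ is the agent's weight. We call $y'$ the *evaluation point*. By (F2), the term moves its rescaled copy by $\mu\hat g$, where

$$\mu=\Lambda^{p-2}\alpha_ja,\qquad\hat g\in G_j(y',1/\Lambda).$$

We call $\mu$ its *mass*. The term is *$\epsilon$-slack* if $H_j(y',1/\Lambda)\ge b_r+\epsilon$. A family of rounds is *short* if the mass of each round, and the distance from each evaluation point to its copy, are uniformly $o(1)$.

**Lemma 2.**

*(i) For fixed $\beta,\epsilon>0$, the $\epsilon$-slack terms with $b_r\le\beta$ have total mass $o(1)$.*

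*(ii) Rounds whose copies lie in a fixed bounded set are short if $m(y_r^i)\ge\theta b_r+c$ for all $i$ and a fixed $c>0$. They are also short if $\theta=0$ and $\eta\Lambda^{p-2}\to0$.*

*Proof:* (i) Cover $[0,\beta]$ by finitely many intervals of length $\epsilon/2$. On one with right endpoint $b$, a slack term has $\pi_j\le e^{-\alpha_j(b+\epsilon/2)\Lambda^p}$. By (3), the uses of its sample up to level $b$ have total weight at most $e^{(\alpha_jb+o(1))\Lambda^p}$. The product is exponentially small in $\Lambda^p$, and the other factors in the mass are at most polynomial in $\Lambda$.

(ii) In the first case, $H_j(\cdot,1/\Lambda)\ge\theta b_r+c/2$ within a fixed distance of each copy. There, $\pi_j\le r^{-\theta\underline\alpha}e^{-\underline\alpha c\Lambda^p/2}$. By induction over the $K$ steps, the local displacements are exponentially small. So is the mass, since $\nu\le\bar\nu r^{\theta\underline\alpha}$. In the second case, (2) bounds both by $O(\eta\Lambda^{p-2})$. ∎

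The next lemma adapts the Fejér monotonicity argument for linear inequalities [19]. Lemma 1(ii) takes the place of convexity.

**Lemma 3 (Confinement).** *Fix $u$. Suppose either that $m(u)>0$, or that $u$ satisfies Assumption 1, $\theta=0$ and $\eta\Lambda^{p-2}\to0$. For every $\epsilon>0$, there is $\delta>0$, independent of the sequence of runs, with the following property for large $\Lambda$.*

*If all copies are within $\delta$ of $u$ at round $r_0$, they remain within $\epsilon$ of $u$ through all rounds $r\ge r_0$ with $b_r\le m(u)+\delta$. These rounds are short and have total mass at most $\epsilon$.*

*Proof:* By Lemma 1(i) or Assumption 1, and by (F1), there are a unit vector $v$ and constants $c\in(0,1]$ and $M$ such that $\langle g,v\rangle\ge c$ and $\|g\|\le M$ for all $j$ and all $g\in G_j(y,s)$ with $(y,s)$ near $(u,0)$.

Take a small $\rho>0$, and put $\delta=c\rho/8$ and $z=u+\rho v$. Choosing $\rho$ small in Lemma 1(ii), and then $\Lambda$ large using (F1), we obtain

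$$\langle g,u-y'\rangle\ge m(u)-H_j(y',1/\Lambda)-\delta\tag{6}$$

whenever $\|y'-u\|\le4\rho$ and $g\in G_j(y',1/\Lambda)$.

Consider a round with $b_r\le m(u)+\delta$ whose copies start within $2\rho$ of $z$. For small $\rho$, such rounds are short by Lemma 2(ii), since $\theta<1$. A term that is not $\delta$-slack has $H_j(y',1/\Lambda)<m(u)+2\delta$. If $y$ is its copy, (6) gives

$$\langle\hat g,z-y\rangle\ge c\rho-3\delta-o(1)\ge4\delta.$$

Let $e$ be the sum of these terms for one copy, and let $\mu=o(1)$ be their mass. Then

$$\|y+e-z\|^2\le\|y-z\|^2-8\delta\mu+M^2\mu^2\le\|y-z\|^2.$$

By Lemma 2(i), the slack terms contribute a displacement $o(1)$ over all these rounds together. Mixing does not increase the largest distance to $z$. By induction, all copies stay within $\rho+\delta+o(1)<2\rho$ of $z$.

Finally, a term of mass $\mu$ increases $\langle v,\bar y\rangle$ by at least $c\mu/n$. The total mass is therefore at most $4n\rho/c$. Taking $\rho\le c\epsilon/(4n)$ completes the proof. ∎

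**Lemma 4 (Recovery).** *Suppose the rounds in a fixed level interval of positive length are short, with bounded copies and bounded total mass. Then one can choose a round $r$ among them such that*

$$\max_i\|y_r^i-\bar y_r\|=o(1),\qquad m(\bar y_r)\ge b_r-o(1).$$

*Proof:* Fix $\epsilon>0$ and split the interval into $P$ equal parts. One part has mass $O(1/P)$. Let $I=(\beta_1,\beta_2]$ be its second half, and let $r$ be the last round in $I$.

Apply (M) to the first half. All copies and evaluation points of the rounds in $I$ then lie within $O(1/P)+o(1)$ of $\bar y_r$.

Suppose $H_j(\bar y_r,0)\le\beta_2-\epsilon$ for some $j\in J_\xi$. If $P$ is large enough, every evaluation point in $I$ has $H_j(y',1/\Lambda)\le\beta_2-\epsilon/2$. By (3) and $\beta_1<\beta_2$, the uses of $\xi$ in $I$ have total weight $e^{(\alpha_j\beta_2+o(1))\Lambda^p}$. By (2), their mass is at least a constant times

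$$\eta\Lambda^{p-2}\,e^{(\alpha_j\beta_2+o(1))\Lambda^p}\min\big\{1,e^{-\alpha_j(\beta_2-\epsilon/2)\Lambda^p}\big\}.$$

This tends to infinity, contradicting the mass bound. Thus $m(\bar y_r)\ge b_r-\epsilon$ for large $\Lambda$. Now let $\epsilon\to0$ and $P\to\infty$ sufficiently slowly. ∎

For a round with $m(\bar x_r)>0$, define its scale, normalized norm and defect by

$$\Lambda_r=m(\bar x_r)^{1/p},\qquad V_r=V(\bar x_r),\qquad E_r=\max_i\frac{\|x_r^i-\bar x_r\|}{\Lambda_r}+\Big(\frac{\log r}{\Lambda_r^p}-1\Big)_+.$$

For a flow $u$, let $u[b]$ denote its point with $m=b$.

**Lemma 5 (Tracking).** *Suppose $\Lambda=\Lambda_{r_0}\to\infty$, $E_{r_0}\to0$ and $\bar y_{r_0}\to w$. Along a subsequence, there is a flow $u$ starting at $w$ such that*

$$\max_i\big\|y_r^i-u[\max\{1,b_r\}]\big\|\to0$$

*uniformly over $r\ge r_0$ with $b_r\le2$. For large $\Lambda$, these rounds have total mass at most $3n\|w\|^2$.*

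*Proof:* Put $\hat b_r=\max\{1,b_r\}$ and $\theta'=(1+\theta)/2$. Let $\tau_r$ be the mass of rounds $r_0,\dots,r-1$, divided by $n'$. Let $T\ge r_0$ be the first round at which one of the following holds:

$$b_T>2,\qquad\tau_T>3\|w\|^2,\qquad\max_i\|y_T^i\|>3\|w\|,\qquad\min_im(y_T^i)<\theta'\hat b_T.$$

The rounds in $[r_0,T)$ are short by Lemma 2(ii).

*Step 1: lower bound on the margin.* We claim that, uniformly over $r\in[r_0,T]$,

$$\max_i\|y_r^i-\bar y_r\|=o(1),\qquad m(\bar y_r)\ge\hat b_r-o(1).\tag{7}$$

Choose any such round in each run, and pass to a subsequence with $b_r\to b$. If $b\le1$, Lemma 3 at $w$ shows that all $y_r^i$ tend to $w$, and $m(w)=1$.

If $b>1$, apply Lemma 4 on $[b-2\epsilon,b-\epsilon]$ and let $\epsilon\to0$ slowly. Along a further subsequence, this gives earlier rounds at which all copies tend to a point $u'$ with $m(u')\ge b$. Lemma 3 at $u'$ shows that all $y_r^i$ also tend to $u'$. This proves (7).

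*Step 2: the limit is a flow.* Interpolate the points $(\tau_r,\bar y_r)$ linearly. These curves are uniformly Lipschitz, so a subsequence converges uniformly to a curve $u$ on $[0,\tau^*]$, where $\tau^*=\lim\tau_T$.

Fix $\tau\in(0,\tau^*)$ and $\epsilon'>0$, and consider rounds with $\tau_r$ sufficiently close to $\tau$. If $H_j(u(\tau),0)>m(u(\tau))$, then by (7) their terms with index $j$ are $\epsilon$-slack for a fixed $\epsilon>0$. These terms have mass $o(1)$. By (F1), all other terms have $\hat g$ within $\epsilon'$ of the compact convex set $G(u(\tau))$. The same therefore holds for the difference quotients of $u$ at $\tau$ over small increments. Hence $\dot u\in G(u)$ almost everywhere.

*Step 3: upper bound on the margin.* Suppose that, along a subsequence, $\tau_r\to\tau$ and $\hat b_r\to b<m(u(\tau))$. Then $\tau>0$. Levels increase with the round, so all terms in a fixed $\tau$-interval just before $\tau$ are $\epsilon$-slack for some fixed $\epsilon>0$. This contradicts Lemma 2(i). Together with (7), we get $m(\bar y_r)=\hat b_r+o(1)$ uniformly.

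It follows that $1\le m(u)\le2$. Lemma 1(iv) gives $\|u\|\le2\|w\|$ and $\tau^*\le2\|w\|^2$. Thus, for large $\Lambda$, the only possible stopping condition is $b_T>2$. Since $m$ is strictly increasing along $u$, the lemma follows. ∎

**Proof of Theorem 1:** We show that one sufficiently good round implies the conclusion, and then find such a round in each case.

*Step 1: good rounds recur.* By Lemma 1(iii), we can fix a number $A$ larger than every norm in $\mathcal Z$. By Lemma 1(iv), every flow with $\|u(0)\|\le A$ that reaches $m=3/2$ satisfies $V(u[3/2])<A$.

Call $r_0$ a *checkpoint* if $V_{r_0}\le A$, $E_{r_0}\le\epsilon_0$, and $\Lambda_{r_0}\ge1/\epsilon_0$ is admissible. For sufficiently small $\epsilon_0\in(0,1/2)$, every checkpoint has the following property at scale $\Lambda=\Lambda_{r_0}$. The rounds with $b_r\in[3/2,2]$ have total mass at most $3nA^2$ and satisfy

$$\|y_r^i\|\le3A,\qquad m(y_r^i)\ge\tfrac{1+\theta}2\,b_r,\qquad m(\bar y_r)\ge\tfrac54,\qquad V_r\le A.$$

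Otherwise, counterexamples with $\epsilon_0\to0$ would contradict Lemma 5.

Define the *successor* of $r_0$ to be a round in this range with the smallest defect. By Lemmas 2(ii) and 4, its defect tends to zero as $\Lambda_{r_0}\to\infty$, uniformly over checkpoints. Hence there is $\Lambda_*(A)$ such that the successor of a checkpoint of scale at least $\Lambda_*(A)$ is again a checkpoint. Its scale is larger by a factor of at least $(5/4)^{1/p}$.

One such checkpoint therefore produces rounds $r_0<r_1<\cdots$ with $\Lambda_{r_l}\to\infty$, $E_{r_l}\to0$ and $V_{r_l}\le A$.

*Step 2: the limit points.* Apply Lemma 5 to these checkpoints. Every subsequence has a further subsequence along which $\bar x_{r_l}/\Lambda_{r_l}\to w$, the level of $r_{l+1}$ tends to some $b^*\in[3/2,2]$, and

$$\lim V_{r_{l+1}}=V(u[b^*])\le\|w\|=\lim V_{r_l}.\tag{8}$$

By Lemma 1(iv), equality implies that $w\in\mathcal Z$ and $u[b]=b^{1/p}w$ on $[1,b^*]$.

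Suppose $V_{r_l}$ does not converge. Choose $c$ strictly between its lower and upper limits, and different from every norm in $\mathcal Z$. Then $V_{r_l}\le c<V_{r_{l+1}}$ infinitely often. Along these indices, (8) must be an equality with $\|w\|=c$, which is impossible. So $V_{r_l}$ converges, and (8) is always an equality.

Lemma 5 applied at $r_{l-1}$ also gives $\log r_l/\Lambda_{r_l}^p\to1$. Consequently, along each subsequence above,

$$\frac{x_r^i}{(\log r)^{1/p}}=\frac{y_r^i}{b_r^{1/p}}\to w\in\mathcal Z$$

uniformly over $i$ and $r\in[r_l,r_{l+1}]$. This proves boundedness and the claim about limit points. Equation (5) follows from $q_j(x_r)=Q_j(w_r,(\log r)^{-1/p})\log r$.

It remains to find, for some $A$, a checkpoint of scale at least $\Lambda_*(A)$.

*Step 3: case (a).* Take any sequence of runs with $\lambda\to\infty$, and set $\Lambda=\lambda$. Then $\eta\Lambda^{p-2}\le1/\lambda$. Apply Lemma 3 at $u_0$ with $\epsilon=1$, and then Lemma 4 on $[\delta/2,\delta]$. We obtain rounds with $E_r\to0$ and, eventually,

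$$\Lambda_r\ge(\delta/3)^{1/p}\lambda,\qquad V_r\le(1+\|u_0\|)(3/\delta)^{1/p}.$$

These scales are admissible for large $\lambda$. Choose $A$ also larger than the last bound. Since the sequence of runs was arbitrary, the required checkpoint exists for all $\lambda\ge\lambda_0$, uniformly over schedules.

*Step 4: cases (b) and (c).* It suffices to verify the hypotheses of Lemma 4 on the levels $[1,2]$, for the given run and $\Lambda\to\infty$. That lemma then supplies rounds with bounded $V_r$, vanishing $E_r$ and diverging $\Lambda_r$. Let $a_r$ be the sum of the unscaled coefficients $a$ in round $r$. Below, positive constants may depend on the run.

In case (b), put $X_r=\|x_r\|^p$. For large $r$, all margins lie between $cX_r$ and $CX_r$ within distance one of $x_r$. By (2), the local steps are exponentially small and stay within that distance. Lemma 1(i), (F1) and (F2) show that every derivative $g$ used in the round satisfies $\langle g,x_r\rangle\gtrsim X_r$ and $\|g\|\lesssim\|x_r\|^{p-1}$. Hence, for any fixed $\xi$,

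$$\|x_{r+1}\|-\|x_r\|\asymp a_r\|x_r\|^{p-1},\tag{9}$$

$$\big(N_\xi(r)-N_\xi(r-1)\big)e^{-CX_r}\lesssim a_r\lesssim e^{-cX_r}.$$

Thus $e^{cX_r/2}$ has bounded increments, while the increments of $e^{CX_r}$ are at least a constant times those of $N_\xi$. Therefore $X_r\asymp\log r$. On the levels $[1,2]$, both $\|y_r\|$ and $m(y_r)$ lie between positive constants. These rounds are short by Lemma 2(ii), and summing (9) bounds their mass.

In case (c), $a_r$ and all local displacements are bounded. The terms with $q_j(x_r)>2\log r$ contribute $O(r^{-3/2})$ to $\langle x_r,x_{r+1}-x_r\rangle$. Therefore

$$\|x_{r+1}\|^2\le\|x_r\|^2+(4\log r+C)a_r+Cr^{-3/2}.$$

Put $\Sigma_r=\sum_{t\le r}a_t$. As in the classical perceptron argument, separability gives

$$c\Sigma_r-\|x_1\|\le\|x_{r+1}\|\le\sqrt{C'+(4\log r+C)\Sigma_r}.$$

So $\Sigma_r$ and $\|x_r\|$ are $O(\log r)$. Since $p=1$, the rescaled iterates and the mass are bounded on the levels $[1,2]$, and these rounds are short. Finally, (4) is now a strictly convex program, so $\mathcal Z$ consists of its solution. ∎

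Theorem 1 also shows how to remove the bias. We use the weighting proposed in [4].

**Corollary 1.** *Fix $C>0$ and $\kappa\in[0,1)$. Suppose each agent participates in every window $[r,r+Cr^\kappa]$, and uses all its samples whenever it participates. Let $\nu_r^i=r-r'$, where $r'$ is its previous round of participation, or zero if there is none.*

*Let $x_1=\lambda u_0$ with all $h_j(u_0)>0$, and let $\lambda^{-2p}\le\eta\le\lambda^{1-p}$. For all $\lambda$ above a threshold common to these schedules, the conclusions of Theorem 1 hold with every $\alpha_\xi=1$. In particular, $f(x_r)=r^{-1+o(1)}$.*

*Proof:* We have $\nu_r^i\le(C+1)r^\kappa$. The weights telescope, so $r-O(r^\kappa)\le N_\xi(r)\le Kr$. Thus Assumption 2 holds with $\alpha_\xi=1$, $\theta=\kappa$ and a constant $\omega$ depending only on $C,\kappa,K$. Apply Theorem 1(a). ∎

## IV. Extension to Network Setting

We now remove the server. In each round, the adversary chooses the active agents and the working links. It may, for example, cut all links of every absent agent, which creates the correlations discussed in [1].

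**Algorithm 2: Decentralized Local SGD**

> Input: $x_1^i=x_1$ for all $i$, stepsize $\eta$, number of local steps $K$. For $r=1,2,\dots$:
>
> 1. Each $i\in S_r$ computes $\Delta_r^i$ as in Algorithm 1, starting from $x_r^i$. The other agents set $\Delta_r^i=0$.
> 2. Each agent sets $x_{r+1}^i=\sum_lW^r_{il}(x_r^l+\nu_r^l\Delta_r^l)$.

**Assumption 3.** Each $W^r$ is symmetric and doubly stochastic. Its diagonal entries and its nonzero entries are at least a fixed $\zeta>0$. For every $r\ge1$, the links with positive weight in some round of $[r,re^{\omega(\log r)}]$ form a connected graph.

The matrix conditions hold if failed links are deleted from a fixed symmetric mixing matrix with positive diagonal, and their weight is moved to the diagonal as in [1]. The connectivity condition permits partitions that last from round $r$ to round $r^{1+o(1)}$.

**Proposition 1.** *Assumption 3 implies (M).*

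*Proof:* We use the cut argument of [20]. Let $v\in\mathbb R^n$ be nonzero with mean zero at the start of a connected window. Its entries span a range of at least $\|v\|/\sqrt n$. So two consecutive sorted entries differ by at least $\|v\|/n^{3/2}$. Split the agents at this gap.

Until a link crosses the cut, the values on each side stay in their initial range. Let $W$ be the first matrix with a crossing link, and let $v'$ be the vector to which it is applied. Since $(W^2)_{il}\ge W_{ii}W_{il}$,

$$\|v'\|^2-\|Wv'\|^2=\sum_{i<l}(W^2)_{il}(v'_i-v'_l)^2\ge\frac{\zeta^2}{n^3}\|v\|^2.$$

No mixing step increases the norm. Thus each window contracts the squared norm by a factor $1-\zeta^2/n^3$. At bounded levels, each window spans a level interval of length $o(1)$. The number of disjoint windows in a fixed level interval therefore tends to infinity. ∎

**Theorem 2.** *Let Assumptions 2 and 3 and condition (a) of Theorem 1 hold for Algorithm 2, with $\lambda_0$ also depending on $\zeta$. Then the conclusions of Theorem 1 hold for every agent's iterates $x_r^i$, and*

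$$\max_{i,l}\|x_r^i-x_r^l\|=o\big((\log r)^{1/p}\big).$$

*Proof:* Lemmas 2–5 and Steps 1–3 of the proof of Theorem 1 were established for several copies under (M). Take $n'=n$ and apply Proposition 1. ∎

## V. Worst-Case Analysis

We first show that the counting condition is necessary and that the exponents in (5) are attained.

**Proposition 2.** *Fix a schedule with bounded weights. For the binary linear problem in which the margin of each sample $\xi$ is a separate coordinate $x(\xi)$, Algorithm 1 started at zero satisfies*

$$x_r(\xi)=\log(1+N_\xi(r))+O(1).$$

*Consequently, the schedule satisfies Assumption 2 if and only if $x_r/\log r$ converges to a strictly separating vector on every separable linear problem.*

*Proof:* The coordinates are nonnegative and all displacements within a round are bounded. Round $r$ increases $x(\xi)$ by an amount comparable to $(N_\xi(r)-N_\xi(r-1))e^{-x_r(\xi)}$. So the increments of $e^{x_r(\xi)}$ are comparable to those of $N_\xi$. This proves the formula and the necessity. Sufficiency is Theorem 1(c). ∎

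One might expect that training at least succeeds without exponents, as long as no agent is absent for long. This is false.

**Theorem 3.** *For every $\kappa\in(0,1)$, there are $n=\lceil4/\kappa\rceil+2$ linearly separable vectors $z_1,\dots,z_n$, one per agent, with max-margin solution $w^*$, for which the following holds. Fix $K$ and a constant weight $\nu>0$. Consider schedules for Algorithm 1 that select one agent per round and select every agent in each window $[r,r+r^\kappa+2n]$.*

*(i) For logistic regression, $q_j(x)=\langle z_j,x\rangle$, and for every $x_1$ and $\eta$, some such schedule gives $\limsup_r f(x_r)/\log r>0$.*

*(ii) For a single ReLU neuron, $q_j(x)=\max\{\langle z_j,x\rangle,0\}$, fix $\eta\le1$ and start at $\lambda w^*$. For every sufficiently large $\lambda$, some such schedule is cyclic outside finitely many rounds, yet gives $f(x_r)\ge(\log2)/n$ for all large $r$.*

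*Proof:* *The data.* Choose vectors with Gram matrix

$$\Gamma_{jj}=16^j,\qquad\Gamma_{jk}=-16^{\min\{j,k\}}\quad(j\ne k).$$

After normalizing the diagonal, $\Gamma$ becomes $I-P$, where $P\ge0$ has off-diagonal entries $4^{-|j-k|}$ and row sums at most $2/3$. So $\Gamma$ is positive definite, and the Neumann series shows that $\Gamma^{-1}$ is entrywise nonnegative. The max-margin solution is therefore $w^*=\sum_j(\Gamma^{-1}\mathbf 1)_jz_j$, with $\langle z_j,w^*\rangle=1$ for all $j$.

*The path.* Put $\epsilon=1/(n-3/2)\le\kappa/4$. Define $v_0=w^*$ and $v_j=v_{j-1}+\epsilon16^{-j}z_j$ for $1\le j<n$. Segment $j$ raises the $j$th linear margin by $\epsilon$ and lowers each other margin by at most $\epsilon$. It lowers those with larger index by exactly $\epsilon$. Hence, for $y\in[v_{j-1},v_j]$ and all $k$,

$$\langle z_j,y\rangle\le1-(j-2)\epsilon\le\langle z_k,y\rangle+2\epsilon.\tag{10}$$

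The margins with $k<n$ stay at least $\epsilon/2$ along the path, whereas $\langle z_n,v_{n-1}\rangle=-\epsilon/2$.

*One attack.* Consider the linear model, and write $\phi(q)=1/(1+e^q)$. A round of agent $j$ adds $az_j$ to $x$, where $a\asymp\phi(\langle z_j,x\rangle)$. The constants depend only on the data, $K$, $\eta$ and $\nu$.

After any finite history, select the agents cyclically. By Theorem 1(c), at a late round $r_0$ we have $x_{r_0}=\Lambda w^*+o(\Lambda)$, where $\Lambda=\log r_0$.

From $r_0$ on, divide the rounds into blocks of length $\ell=\lfloor r_0^\kappa\rfloor$. Reserve the first $n$ rounds of each block for agents $1,\dots,n$. Use the other rounds in phases $j=1,\dots,n-1$. Phase $j$ selects agent $j$ until the coefficients of its unreserved rounds sum to at least $\epsilon16^{-j}\Lambda$.

We claim that $x_r/\Lambda$ follows the path within $o(1)$. The unreserved rounds follow it with an overshoot of $O(1/\Lambda)$ per phase. By induction, it suffices to bound the displacement due to reserved rounds while $x_r/\Lambda$ stays in a small fixed neighborhood of the current segment.

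Consider a reserved group preceded by $\ell-n$ rounds of a single phase $j$, and let $q=\langle z_j,x\rangle$ at its start. This margin increased during those rounds, so their coefficients sum to at least $c\ell\phi(q)$. By (10), the coefficients of the reserved group sum to at most

$$C\phi(q-3\epsilon\Lambda)\le Cr_0^{3\epsilon}\phi(q).$$

The ratio of the two sums is $O(r_0^{-\epsilon})$. There are at most $n$ other reserved groups, each with displacement $O(1)$. The total reserved displacement is thus $O(r_0^{-\epsilon}\Lambda)+O(1)=O(1)$, which proves the claim.

Every unreserved round has coefficient at least $ce^{-2\Lambda}$. So the attack ends at a round $r\le r_0^3$, and at that round

$$\langle z_n,x_r\rangle=-(\epsilon/2+o(1))\Lambda.$$

For large $r_0$, this gives $f(x_r)\ge\epsilon\log r/(7n)$.

*Conclusion.* Return to the cyclic order and repeat the attack at ever later rounds. The reserved rounds enforce the window condition. This proves (i).

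For (ii), the KKT set with all exponents equal to one is again $\{w^*\}$. So Theorem 1(a) supplies the starting point of the attack. Agents $k<n$ stay in their linear region, and the upper bound on the coefficients of agent $n$ remains valid. One attack therefore makes $\langle z_n,x\rangle$ negative.

From then on, agent $n$ has zero gradient. Every other update can only decrease $\langle z_n,x\rangle$, because $\Gamma_{nk}<0$. The loss of agent $n$ stays at $\log2$ forever, even when the cyclic order resumes. ∎

The instance in (i) is smooth and convex. It also satisfies the strong growth condition of [1], because $\|\nabla f(x)\|\ge\sum_j\phi(q_j(x))/(n\|w^*\|)$. Those assumptions therefore do not protect the last iterate against adversarial participation. Part (ii) shows that $\lambda_0$ must depend on $\omega$, and that the unconditional case (c) of Theorem 1 does not extend to ReLU networks.

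## VI. Conclusion

We analyzed Local SGD with the cross-entropy loss under adversarial participation. For separable linear models, and for ReLU networks under a large-initialization or late-phase condition, the growth exponents of the usage counts determine the limiting margin problem and bound the loss. The order of participation does not affect that problem. When the exponents fail to exist, even logistic regression can have unbounded loss despite short absences.

Our compactness argument gives no explicit bound on $\lambda_0$ or on the $o(1)$ terms. For nonlinear networks, it does not show convergence to a single point or global optimality of the KKT points. Finite-time bounds and normalization layers remain open.
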